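# On Crawling Vertex Expanders and the Value of Neighbors of Neighbors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler explores a connected graph from one seed by downloading neighbor lists. The known guarantees for sampling a uniform node or estimating the average degree depend on the mixing time of a random walk, and can be linear in the number of nodes $n$ even on vertex expanders. We show that vertex expansion alone suffices for sublinear crawling.

Let $T$ be the relaxation time of the fastest symmetric Markov chain on the graph. The crawler does not know this chain, and is told only upper bounds on $n$ and $T$. We sample a nearly uniform node with $\tilde O(\sqrt{nT})$ queries, and estimate the average degree to constant accuracy with $\tilde O((nT)^{2/3})$ queries. Both bounds are optimal up to logarithmic factors as long as they are sublinear. For vertex expanders they equal $\tilde\Theta(\sqrt n)$ and $\tilde\Theta(n^{2/3})$.

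We also give a worst-case answer to the question of Dasgupta, Kumar, and Sarlós on whether neighbors of neighbors help to estimate the average degree. If the random walk has constant relaxation time, they lower the cost of constant accuracy from $\Theta(n)$ to $\tilde\Theta(\sqrt n)$, and no larger fixed radius lowers it further.

## 1. INTRODUCTION

Many large networks can be measured only by crawling: we start at a known node, download its neighbors, and decide whom to look at next. Downloads are expensive, so we want to know how few of them suffice to learn a basic statistic such as the average degree.

Dasgupta, Kumar, and Sarlós [9] showed that very few nodes are needed if they are drawn with probability proportional to degree plus a suitable constant $c$. They drew these nodes by a random walk with self-loops. Their work raises two questions. First, the choice of $c$ trades accuracy against mixing time, and self-loops are only one way to redesign a walk. How much can a better design gain? Second, they ask whether neighbors of neighbors can improve the estimator.

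A standard example shows what is at stake in the first question. Join two cliques by a perfect matching. The graph is regular, so the simple, smoothed, and Metropolis walks all make the same moves, and they download $\Omega(n)$ nodes before leaving the first clique. A walk that takes the matching edge half of the time has constant relaxation time. In general the best such walk is the *fastest mixing Markov chain* [4], whose relaxation time $T$ is governed by vertex expansion [22, 23]. But that chain is the solution of a semidefinite program on the whole graph, and a crawler cannot see which edges it favors.

**Our contributions.** We determine the cost of crawling in terms of $n$ and $T$. Throughout, the graph is connected and undirected, and the crawler is given upper bounds on $n$ and on the relevant relaxation time.

(i) A nearly uniform node can be sampled with $\tilde O(\sqrt{nT})$ queries. The mean of a bounded node score can be estimated to within $\epsilon$ with $\tilde O(\sqrt{nT}/\epsilon)$ queries (Theorem 8).

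(ii) A $(1\pm\epsilon)$-approximation of the average degree takes $\tilde O((nT/\epsilon^2)^{2/3})$ queries (Theorem 9).

(iii) These bounds are optimal up to logarithmic factors in the sublinear range, the last one for constant $\epsilon$ (Theorem 13).

(iv) Suppose instead that the lazy random walk has relaxation time at most $\tau$ and the average degree is at most $d$. With neighbors of neighbors, estimating the average degree takes $\tilde O(\min\{d\tau/\epsilon^2,\sqrt{n\tau}/\epsilon\})$ queries. For small enough $\epsilon$ and in the sublinear range, this is optimal up to logarithmic factors for every fixed radius (Theorems 14 and 15).

(v) On vertex expanders, larger radii keep helping: for fixed $k$, sampling with radius-$k$ queries costs $n^{\Theta(1/k)}$ (Theorem 16).

| Task | Promise | Radius 1 | Fixed radius $k\ge2$ |
|---|---|---|---|
| Uniform node | vertex expander | $\tilde\Theta(\sqrt n)$ | $n^{\Theta(1/k)}$ |
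| Average degree | vertex expander | $\tilde\Theta(n^{2/3})$ | $\tilde O(n^{\min\{2/3,\,1/2+2/k\}})$ |
| Average degree | $\tau=O(1)$ | $\Theta(n)$ | $\tilde\Theta(\sqrt n)$ |

Table 1: Worst-case number of queries for constant accuracy.

The main idea is to let the crawler jump among nodes whose names it has seen but which it has not downloaded. Jumping among all names seen so far would bias the walk, since that set depends on the trajectory. We instead mark a sparse random set of nodes, and let each connected component of marked nodes define a *block* of neighbors. Blocks do not depend on the trajectory and are cheap to discover. We prove that they are nearly disjoint and contain all edges except those of a sparse subgraph. A walk that jumps within blocks and crosses the remaining edges then dominates every symmetric chain on the graph, up to a factor of two.

## 2. RELATED WORK

**Estimation from samples.** Feige [13] and Goldreich and Ron [16] estimate the average degree with about $\sqrt n$ queries, given uniform nodes. We use the later estimator of Eden, Ron, and Seshadhri [10]. Tětek and Thorup [24] and Beretta, Chakrabarty, and Seshadhri [3] exploit entire neighbor lists, the former through coordinated sampling. These algorithms need random nodes, which a crawler does not have.

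**Crawling.** Chierichetti et al. [6] sample a nearly uniform node with $\tilde O(t_{\rm mix}d_{\rm avg})$ queries, where $t_{\rm mix}$ is the mixing time. Chierichetti and Haddadan [7] prove an $\Omega(t_{\rm mix}d_{\rm avg})$ lower bound for sampling and for the average degree, when $d_{\rm avg}=\omega(\log n)$ and $t_{\rm mix}=o(n/d_{\rm avg}^2)$. These are the closest earlier results. They give nothing sublinear for the two cliques above, and we know of no earlier sublinear bound for all vertex expanders. Other proposals for speeding up a crawl include uniform restarts [1], rewiring based on common neighbors [25], a core–periphery decomposition [2], and lookahead in power-law random graphs [20].

**Techniques.** Vertex expansion is known to suffice for fast rumor spreading [15], where all nodes act in parallel. Lemma 5 is a node-sampling relative of the edge-sampling lemmas of Karger, Klein, and Tarjan [18] and Holm et al. [17]. Exposing sampled nodes in rounds to merge components is an idea used by Censor-Hillel, Ghaffari, and Kuhn [5]. Theorem 16 uses the exponential shifts of [11, 21]. Our lower bounds borrow the hidden cliques of [13, 16] and the hidden stars of [7].

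## 3. PRELIMINARIES

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. Let $N(v)$ be the set of neighbors of $v$ and let $d_{\rm avg}=2m/n$.

**Model.** A *radius-$k$ query* at $v$ returns the neighbor lists of all nodes within distance $k-1$ of $v$. Radius 1 is the standard model [6, 7] and is our default. Radius 2 reveals neighbors of neighbors. The crawler starts at an arbitrary seed and may query or output only nodes whose names it has seen. It remembers all answers, so it never needs more than $n$ queries. If nodes carry scores in $[0,1]$, then querying a node reveals its score.

An estimator *uses $q$ queries* if, with probability at least $2/3$, it stops within $q$ queries with a correct answer. For samplers we count the expected number of queries. In our algorithms $n$ may be replaced by an upper bound, which then appears in the cost.

**The fastest chain.** For $f:V\to\mathbb R$ and $S\subseteq V$, let $f_S$ be the mean of $f$ on $S$ and let $\mathrm{Var}_S(f)=\sum_{v\in S}(f(v)-f_S)^2$. A *symmetric chain on $G$* is a symmetric stochastic matrix $P$ supported on the edges and the diagonal. Write
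$$\mathcal E_P(f)=\sum_{uv\in E}P(u,v)(f(u)-f(v))^2 .$$
Then $T(G)$ is the least $t$ such that some symmetric chain satisfies $\mathrm{Var}_V(f)\le t\,\mathcal E_P(f)$ for all $f$. The crawler is given a number $T\ge\max\{1,T(G)\}$.

Let $\psi$ be the minimum of $|N(S)\setminus S|/|S|$ over $0<|S|\le n/2$. A *vertex expander* is a graph with $\psi=\Omega(1)$.

THEOREM 1 (ROCH [23]; OLESKER-TAYLOR AND ZANETTI [22]). *$T(G)=\Omega(1/\psi)$ and $T(G)=O(\psi^{-2}\log n)$.*

We need two more known facts.

LEMMA 2. *Let $X_1,X_2,\dots$ be a stationary reversible chain whose nontrivial eigenvalues lie in $[0,\lambda]$, with $\lambda<1$. Generate $Y_i$ from $X_i$ by a fixed rule with fresh randomness. Then the variance of $Y_1+\dots+Y_r$ is at most $\frac{1+\lambda}{1-\lambda}\,r\,\mathrm E[Y_1^2]$.*

PROOF. By the spectral decomposition, the covariance of $Y_i$ and $Y_j$ is at most $\lambda^{|i-j|}\mathrm E[Y_1^2]$. □

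LEMMA 3 (EDEN, RON, AND SESHADHRI [10]). *Order the nodes by degree, breaking ties by name. Let $v$ be a uniform node and $w$ a uniform neighbor of $v$. Set $Y=2\deg(v)$ if $v$ precedes $w$, and $Y=0$ otherwise. Then $\mathrm E[Y]=d_{\rm avg}$ and $\mathrm E[Y^2]\le4d_{\rm avg}^2\sqrt{n/d_{\rm avg}}$.*

PROOF. Let $d^+(v)$ count the neighbors that follow $v$. Each has degree at least $d^+(v)$, so $d^+(v)\le\sqrt{2m}$. Now use $\mathrm E[Y]=\frac2n\sum_v d^+(v)$ and $\mathrm E[Y^2]=\frac4n\sum_v\deg(v)d^+(v)$. □

## 4. A CRAWLER FOR VERTEX EXPANDERS

### 4.1 Walking with blocks

Fix any family of nonempty subsets of $V$, called *blocks*. An edge is *covered* if some block contains both of its endpoints, and *loose* otherwise.

**Algorithm 1 (Jump).** Start at the seed and run in continuous time. At the current node $v$:

1. Each loose edge $vw$ fires at rate 1, and moves the walk to $w$.
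2. Each block $B\ni v$ fires at rate 1, and moves the walk to a uniform node of $B$.

The transition rates are symmetric, so the uniform distribution is stationary. The Dirichlet form is
$$\mathcal E(f)=\sum_{uv\text{ loose}}(f(u)-f(v))^2+\sum_B\mathrm{Var}_B(f).$$

LEMMA 4. *For every family of blocks, Jump has spectral gap at least $1/(2T)$. Hence, from any start, its distribution $\mu_t$ at time $t\ge2T\ln(n/\eta)$ satisfies $|\mu_t(v)-1/n|\le\eta/n$ for all $v$.*

PROOF. Let $P$ attain $T(G)$. For each block $B$,
$$\sum_{uv\in E:\ u,v\in B}P(u,v)(f(u)-f(v))^2\le2\sum_{u\in B}(f(u)-f_B)^2\sum_vP(u,v)=2\,\mathrm{Var}_B(f).$$
On loose edges we use $P(u,v)\le1$. Therefore $\mathrm{Var}_V(f)\le T\mathcal E_P(f)\le2T\mathcal E(f)$. It follows that the Euclidean distance of $\mu_t$ from the uniform distribution is at most $e^{-t/(2T)}$. □

The choice of blocks thus affects only the cost of Jump.

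### 4.2 Choosing the blocks

Let $\Delta\ge4$ be a parameter, let $p=4/\Delta$, and let $R=\lceil8\ln n\rceil$. For each round $j=1,\dots,R$, every node has a *center coin* and a *connector coin*. All coins are independent and show heads with probability $p$.

A node is *marked* if any of its coins shows heads. It is a *center* if one of its center coins shows heads and its degree is at least $\Delta$. For each connected component $K$ of the subgraph induced by the marked nodes, provided $K$ contains a center, we create the block
$$B_K=\bigcup_{c\in K,\ c\text{ a center}}N(c).$$

A crawler runs Jump with these blocks as follows. It tosses the coins of a node on first seeing its name, which is equivalent to tossing all coins in advance. On arriving at $v$, it queries $v$ and explores the entire marked component of each marked neighbor of $v$. If $v\in B_K$, then $v$ has a neighbor in $K$. So the crawler now knows every block containing $v$, all members of these blocks, and hence the loose edges at $v$. No node is queried twice, and therefore
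$$\#\text{queries}\le1+\#\text{marked nodes}+\#\text{firings}.\tag{1}$$

The next two lemmas give the structure that keeps the number of firings small.

LEMMA 5. *With probability at least $1-1/n$, the loose edges can be oriented so that every out-degree is at most $\Delta$.*

PROOF. Let $H_0=G$. In round $j$, repeatedly delete from $H_{j-1}$ a node of current degree less than $\Delta$, orienting its remaining edges away from it. What remains is a graph $H'$ that is empty or has minimum degree at least $\Delta$.

Now expose the center coins of round $j$, and let $S$ be the set of nodes of $H'$ that show heads. All of them are centers. Call an edge $uv$ of $H'$ *bypassed* if $H'$ has a path from $u$ to $v$, of length at least two, with all interior nodes in $S$. The interior nodes are centers in one marked component, so a bypassed edge is covered. Let $H_j$ be $H'$ without its bypassed edges.

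Whether $uv$ is bypassed does not depend on the round-$j$ coins of $u$ and $v$. If $uv$ is not bypassed and $u,v\in S$, then $uv$ is a bridge of $H'[S]$. That graph has at most $|S|$ bridges. Conditionally on the earlier rounds, we get
$$p^2\,\mathrm E|E(H_j)|\le\mathrm E|S|=p\,|V(H')|\le\frac{2p}{\Delta}|E(H')|.$$
Thus $\mathrm E|E(H_j)|\le|E(H_{j-1})|/2$, and $H_R$ has an edge with probability at most $n^22^{-R}\le1/n$. If it has none, every edge is oriented or covered. Each node is deleted at most once, which bounds its out-degree. □

LEMMA 6. *With probability at least $1-1/n$, there are pairwise disjoint sets $B^\circ\subseteq B$, one for each block, with $|B^\circ|\ge\frac34|B|$.*

PROOF. Fix the center coins. We maintain a partition of the centers into *groups*, each lying within one marked component. For a group $\Gamma$ let $N(\Gamma)=\bigcup_{c\in\Gamma}N(c)$, so that $|N(\Gamma)|\ge\Delta$. Initially the groups are singletons, all groups are *active*, and all nodes are *free*.

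In round $j$, first apply the following rules for as long as possible.

(a) If a free node lies in $N(\Gamma)$ for exactly one active group $\Gamma$, assign it to $\Gamma$. It is then no longer free.

(b) If an active group $\Gamma$ has at most $\Delta/4$ free nodes in $N(\Gamma)$, retire $\Gamma$.

Then expose the connector coins of round $j$. Merge, transitively, any active groups whose neighborhoods share a node showing heads. A merged group inherits the assigned nodes of its parts. It lies within one marked component, because the shared nodes are marked.

Throughout the process, each node in the neighborhood of an active group is either free or assigned to that group. Indeed, a node lies in no other active neighborhood when it is assigned, and later active groups are unions of groups active at that time. Hence a retired group $\Gamma$ has been assigned at least $|N(\Gamma)|-\Delta/4\ge\frac34|N(\Gamma)|$ nodes.

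When neither rule applies, every active group has more than $\Delta/4$ free neighbors, each shared with another active group. So it takes part in a merger with probability at least $1-(1-p)^{\Delta/4}>1/2$. If $y$ groups take part, the number of active groups falls by at least $y/2$. Its expectation therefore shrinks by a factor of $3/4$ in each round. Some group is active after round $R$ with probability at most $n(3/4)^R\le1/n$.

Suppose all groups retire. Let $B_K^\circ$ consist of the nodes assigned to the groups in $K$. These sets are disjoint, and $|B_K|\le\sum_{\Gamma\subseteq K}|N(\Gamma)|\le\frac43|B_K^\circ|$. □

We call the coins *good* if the conclusions of both lemmas hold.

### 4.3 Query complexity of Jump

With good coins, the firing rate at a uniform node is $O(\Delta)$ on average. The seed is arbitrary, however, and single nodes may fire at a much higher rate. We charge the excess to the growth of entropy.

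LEMMA 7. *If the coins are good, then from any start the expected number of firings up to time $t$ is at most $4\Delta t+\ln n$.*

PROOF. Fix $s>0$ and let $\phi=\sqrt{\mu_s}$, so that $\sum_v\phi(v)^2=1$. The expected firing rate at time $s$ is
$$\Lambda(s)=\sum_{uv\text{ loose}}\big(\phi(u)^2+\phi(v)^2\big)+\sum_B\sum_{v\in B}\phi(v)^2 .$$
A loose edge oriented from $u$ to $v$ contributes at most $3\phi(u)^2+2(\phi(u)-\phi(v))^2$. For a block we use $|B|\le\frac43|B^\circ|$ and $\phi_B^2\le2\phi(v)^2+2(\phi(v)-\phi_B)^2$ to get
$$\sum_{v\in B}\phi(v)^2=|B|\phi_B^2+\mathrm{Var}_B(\phi)\le\frac83\sum_{v\in B^\circ}\phi(v)^2+\frac{11}3\mathrm{Var}_B(\phi).$$
The out-degrees are at most $\Delta$ and the sets $B^\circ$ are disjoint. Hence
$$\Lambda(s)\le3\Delta+\tfrac83+4\mathcal E(\phi)\le4\Delta+4\mathcal E(\phi).$$

Let $h(s)$ be the entropy of $\mu_s$ and let $\kappa(u,v)$ be the transition rate between $u$ and $v$. The chain is irreducible, so $\mu_s$ is positive. By the standard inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$,
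$$h'(s)=\sum_{\{u,v\}}\kappa(u,v)\big(\mu_s(u)-\mu_s(v)\big)\ln\frac{\mu_s(u)}{\mu_s(v)}\ge4\mathcal E(\phi).$$
Thus $\Lambda(s)\le4\Delta+h'(s)$. Integrate and use $0\le h\le\ln n$. □

The expected number of marked nodes is at most $2Rpn$. The coins are bad with probability at most $2/n$, and then we make at most $n$ queries. By Equation (1), running Jump for time $t$ has expected cost
$$O\Big(\frac{n\log n}{\Delta}+\Delta t+\log n\Big).\tag{2}$$
For $t\ge1$, the choice $\Delta=\max\{4,\sqrt{n\ln n/t}\}$ gives a cost of $O(\sqrt{nt\log n})$. (When $\Delta=4$, this follows from the trivial bound $n$.)

THEOREM 8. *Let $0<\eta,\epsilon\le1/2$. Given $n$ and $T$, a crawler can do the following from any seed.*

*(a) With $O(\sqrt{rnT}\log(n/\eta))$ expected queries, output $r$ nodes such that each, conditionally on the earlier ones, equals every $v\in V$ with probability $(1\pm\eta)/n$.*

*(b) Estimate the mean score to within $\epsilon$ using $O\big(\sqrt{nT(\log n+\epsilon^{-2})\log n}\big)$ queries.*

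PROOF. For (a), output the position of Jump every $2T\ln(n/\eta)$ units of time and apply Lemma 4.

For (b), run until time $t_0=2T\ln(100n)$, and then observe positions $X_1,X_2,\dots$ at intervals of $2T$. Given the coins, this sequence is within total variation distance $1/100$ of a stationary one, to which Lemma 2 applies with $\lambda=1/e$. By Chebyshev's inequality, the mean of $\lceil30/\epsilon^2\rceil$ scores errs by more than $\epsilon$ with probability at most $0.11$. The total time is $O(T(\log n+\epsilon^{-2}))$, and Markov's inequality bounds the cost. □

### 4.4 Query complexity of Guess&Jump

Degrees are unbounded, so Theorem 8(b) does not apply to them directly. We combine Lemma 3 with a geometric search, as in [16].

**Algorithm 2 (Guess&Jump).**

1. Run Jump with $\Delta=\max\{4,(\epsilon^2\sqrt n\ln n/T)^{2/3}\}$. Produce $X_1,X_2,\dots$ on demand, as in the proof of Theorem 8(b).
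2. From each $X_i$ generate $Y_i$ as in Lemma 3, with one extra query.
3. For $g=n,n/2,n/4,\dots$, let $M_g$ be the mean of the first $\lceil4000\,\epsilon^{-2}\sqrt{n/g}\rceil$ values $Y_i$. Return the first $M_g$ with $M_g\ge g$.

THEOREM 9. *Let $0<\epsilon\le1/2$. Given $n$ and $T$, Guess&Jump computes a $(1\pm\epsilon)$-approximation of $d_{\rm avg}$ using $O\big((nT/\epsilon^2)^{2/3}\log^{1/3}n\big)$ queries.*

PROOF. Write $d=d_{\rm avg}$. At a loss of $1/100$ in probability, assume the sequence $X_i$ is stationary. By Markov's inequality, some guess $g\ge32d$ has $M_g\ge g$ with probability at most $\sum_{g\ge32d}d/g\le1/16$.

By Lemmas 2 and 3, $\Pr[|M_g-d|>\epsilon d]\le\frac{12}{4000}\sqrt{g/d}$. Summed over the guesses $g<32d$, this is less than $1/16$. If neither kind of failure occurs, the output is accurate, and the algorithm stops no later than the first guess $g\le d/2$. It then uses at most $r=O(\epsilon^{-2}\sqrt{n/d})$ observations.

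We bound the expected cost of $r$ observations. Equation (2) with $t=t_0$ accounts for the initial phase, all marked nodes, and the event of bad coins. After time $t_0$, every node has probability at most $2/n$. With good coins, the expected firing rate is then at most
$$\frac2n\Big(2\cdot\#\text{loose edges}+\sum_B|B|\Big)\le2\min\{d,2\Delta\}+\frac83=O(\sqrt{d\Delta}).$$
This phase lasts for time $2Tr$. So $d$ cancels, and the total expected cost is
$$O\Big(\frac{n\log n}\Delta+\Delta T\log n+\frac{T\sqrt{n\Delta}}{\epsilon^2}\Big).$$
If $\Delta>4$, the first and third terms are of the claimed order. The second is smaller, since $\sqrt\Delta\log n=O(\sqrt n)$. If $\Delta=4$, the claimed bound is $\Omega(n)$ and holds trivially. Finally, the cost exceeds ten times its expectation with probability at most $1/10$. The failure probabilities sum to less than $1/3$. □

## 5. LOWER BOUNDS

In this section we show that Theorems 8 and 9 have the right dependence on $n$ and $T$. We begin with a way to bound $T(G)$.

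LEMMA 10. *Let $V$ be partitioned into $A,C_1,\dots,C_r$, where each part induces a graph with $T(\cdot)=O(1)$. Suppose a matching joins at least $|C_i|/t$ nodes of every $C_i$ to $A$. Then $T(G)=O(t)$.*

PROOF. Let $P$ follow, with probability $1/2$ each, the fastest chain within the current part or the matching. Unmatched nodes stay put in the second case. We have
$$\mathrm{Var}_V(f)\le\mathrm{Var}_A(f)+\sum_i\mathrm{Var}_{C_i}(f)+\sum_i|C_i|(f_{C_i}-f_A)^2 .$$
The first two terms are $O(\mathcal E_P(f))$. For each matching edge $uv$ with $u\in C_i$ and $v\in A$,
$$(f_{C_i}-f_A)^2\le3\big[(f_{C_i}-f(u))^2+(f(u)-f(v))^2+(f(v)-f_A)^2\big].$$
No node occurs in two matching edges. Summing over the matching therefore bounds the third term by $O(t\,\mathcal E_P(f))$. □

The hard instance has parameters $q$, $r$, and $\beta\le2/3$. The seed has label $0$. Every other node independently gets label $0$ with probability $1-\beta$, and otherwise a uniform label from $\{1,\dots,r\}$. Let $A$ be the set of nodes with label $0$, and $C_i$ the set with label $i$. Edges are placed independently:

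- a pair within $A$ is joined with probability $a=1/(2q)$;
- a pair with exactly one node in $A$ is joined with probability $b=1/(nT)$;
- each $C_i$ is a clique, and there are no edges between different cliques.

Put $s=\beta n/r$. We assume that $n$ is large and
$$q\le n/\ln^2n,\qquad s/T\ge\ln^2n.\tag{3}$$

LEMMA 11. *With probability $1-o(1)$, we have $|C_i|=(1\pm o(1))s$ for all $i$, and $T(G)=O(T)$. In particular $G$ is connected.*

PROOF. The Chernoff bound gives the sizes of the $C_i$ and $|A|\ge n/4$. A random graph $G(N,a)$ with $Na/\log N\to\infty$ has, with probability $1-o(1)$, asymptotically equal degrees and spectral gap $1-o(1)$ [8]. Its maximum-degree walk therefore shows that $T(G[A])=O(1)$.

Process the clique nodes one at a time. Match each to an unmatched neighbor in $A$ if it has one, unless its clique already has $\lceil s/(40T)\rceil$ matched nodes. At most $n/20$ nodes of $A$ are ever matched. So each attempt succeeds with conditional probability at least $1-(1-b)^{n/5}\ge1/(10T)$. By Equation (3) and the Chernoff bound, every clique reaches its quota with probability $1-o(1)$. Now apply Lemma 10. □

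Say that a clique is *found* once one of its nodes has been queried.

LEMMA 12. *After at most $q$ queries, any seen node that the crawler selects lies in a clique not yet found with probability at most $12\beta q/(nT)$.*

PROOF. We help the crawler by revealing the label of each queried node and all members of each found clique. Given the history, the unrevealed labels are independent, because the likelihood factors over nodes.

Let $x$ be a seen node with an unrevealed label. If $x$ is adjacent to a queried clique node, then $x\in A$. Otherwise $x$ is adjacent to at least one queried node of $A$. Compare the likelihood of the history when $x$ is in an unfound clique with its likelihood when $x\in A$. Each edge from $x$ to a queried node contributes a factor $b/a\le1$, and each non-edge contributes at most $1/(1-a)$. The ratio is thus at most $(b/a)(1-a)^{-q}\le2b/a$. The prior odds are at most $3\beta$, so the posterior odds are at most $6\beta b/a$. □

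THEOREM 13. *Let $T\ge1$. On $n$-node graphs with $T(G)=O(T)$, even when $n$ is known exactly:*

*(a) if $T\le n/\ln^4n$, sampling a node within total variation distance $1/4$ of uniform requires $\Omega(\sqrt{nT})$ queries;*

*(b) if $\epsilon\le1/600$ and $T/\epsilon^2\le n/\ln^4n$, estimating the mean score to within $\epsilon$ requires $\Omega(\sqrt{nT}/\epsilon)$ queries;*

*(c) if $T\le\sqrt n/\ln^3n$, estimating $d_{\rm avg}$ within a factor of $2$ requires $\Omega((nT)^{2/3})$ queries.*

PROOF. In each case the hypothesis implies Equation (3) for the parameters chosen below.

(a) Take $r=1$, $\beta=2/3$, and $q=\lfloor\sqrt{nT}/20\rfloor$. A valid sampler of expected cost at most $q/10$ outputs a node of $C_1$ within $q$ queries with probability at least $2/3-1/4-1/10-o(1)$. But Lemma 12, applied to the queries and to the output, bounds this probability by $8q(q+1)/(nT)<0.03$.

(b) Take $r=\lfloor(40\epsilon)^{-2}\rfloor$, $\beta=2/3$, and $q=\lfloor\sqrt{nTr}/20\rfloor$. Give $A$ score $0$, and give all nodes of each clique a common score, an independent fair bit. In $q$ queries, the expected number of cliques found is at most $8q^2/(nT)\le r/50$. So with probability at least $24/25$, half of the cliques or more remain unfound.

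Given the graph and the crawler's view, the bits of the unfound cliques are independent and fair. Each changes the mean by at least $1/(2r)$. By the Littlewood–Offord inequality of Erdős [12], the mean falls in any half-open interval of length $1/(2r)$ with probability at most $\sqrt{2/r}$. Hence it is within $\epsilon$ of the output with probability at most $(4\epsilon r+1)\sqrt{2/r}\le1/4$. The crawler succeeds with probability at most $1/4+1/25+o(1)$.

(c) Take $r=1$, $q=\lfloor(nT)^{2/3}/200\rfloor$, and $\beta=10/\sqrt q$. Obtain $G'$ from $G$ by keeping each edge inside $C_1$ with probability $1/100$. The proof of Lemma 11 applies to $G'$ as well, since $G'[C_1]$ is a dense random graph.

With probability $1-o(1)$, the graph $G$ has at least $49n^2/q$ edges and $G'$ has at most $n^2/q$. So no answer is correct for both. The crawler sees the same thing in $G$ and $G'$ until it queries a node of $C_1$. By Lemma 12, this happens within $q$ queries with probability at most $120q^{3/2}/(nT)<0.05$. It therefore cannot succeed with probability $2/3$ on both graphs. □

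## 6. NEIGHBORS OF NEIGHBORS

We now return to the promise used in [9], that the ordinary walk mixes quickly. Let $\tau\ge1$ be a given upper bound on the inverse spectral gap of the lazy simple random walk.

With radius 1, this promise does not guarantee a sublinear cost. Compare a clique on $N$ nodes with the same clique in which one random node has $N$ pendant leaves. Both graphs have constant conductance, so $\tau=O(1)$. Their average degrees are $N-1$ and $(N+1)/2$. Telling them apart requires querying the special node, which takes $\Omega(N)$ queries.

### 6.1 Query complexity of Peek

With radius 2 we can run the harmonic-mean estimator, the case $c=0$ of [9], while paying for only a few of its steps. Call a node *known* if its neighbor list has been revealed.

**Algorithm 3 (Peek).** Let $t_0=\lceil4\tau\ln(10n)\rceil$, $M=200\tau/\epsilon^2$, and $\Delta=\sqrt{n/(t_0+M+1)}$.

1. Query the seed and run the lazy random walk. Before a step from $v$, query $v$ if it has more than $\Delta$ unknown neighbors. After the step, query the new position if it is unknown.
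2. Discard the first $t_0$ steps, and call the later positions $X_1,X_2,\dots$.
3. Stop at the first index $J$ with $\sum_{i\le J}1/\deg(X_i)\ge M$, and return $J/M$.

THEOREM 14. *Let $0<\epsilon\le1/2$. Given $n$ and $\tau$, Peek computes a $(1\pm\epsilon)$-approximation of $d_{\rm avg}$ using*
$$O\Big(\min\Big\{\tau\big(\log n+d_{\rm avg}\epsilon^{-2}\big),\ \sqrt{n\tau(\log n+\epsilon^{-2})}\Big\}\Big)$$
*queries of radius 2.*

PROOF. Write $d=d_{\rm avg}$. After $t_0$ steps the walk is within total variation distance $n^2e^{-t_0/\tau}<1/100$ of stationarity [19], so assume it is stationary. Let $S_j=\sum_{i\le j}1/\deg(X_i)$. Each term lies in $[0,1]$ and has mean $1/d$. By Lemma 2, the variance of $S_j$ is at most $2\tau j/d$.

If $J>(1+\epsilon)Md$, then $S_j<M$ at $j=\lfloor(1+\epsilon)Md\rfloor$. If $J<(1-\epsilon)Md$, then $S_j\ge M$ at $j=\lfloor(1-\epsilon)Md\rfloor$. These are deviations of at least $\epsilon M/2$ and $\epsilon M$ from the respective means. By Chebyshev's inequality, their total probability is at most $18\tau/(\epsilon^2M)=0.09$. Outside these events the output is accurate and $J\le2Md$. Each step costs at most two queries, which gives the first bound.

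For the second bound, a query made before a step makes more than $\Delta$ nodes known, so there are at most $n/\Delta$ such queries. A step from $v$ lands on an unknown node with conditional probability at most $\Delta/\deg(v)$. By the stopping rule, the sum of $1/\deg(v)$ over all steps taken never exceeds $t_0+M+1$. The expected cost is thus at most $1+n/\Delta+\Delta(t_0+M+1)$. Markov's inequality completes the proof. □

### 6.2 A lower bound for every fixed radius

THEOREM 15. *Fix $k\ge1$. Let $\tau\ge1$ be an integer, $0<\epsilon\le1/(60k)$, $d\ge10$, and $n\ge200\tau/\epsilon^2$. On graphs with $\Theta(n)$ nodes, average degree $O(d)$, and lazy-walk relaxation time $O(\tau)$, a $(1\pm\epsilon)$-approximation of $d_{\rm avg}$ requires $\Omega(\min\{d\tau/\epsilon^2,\sqrt{n\tau}/\epsilon\})$ queries of radius $k$. The implied constants depend only on $k$.*

PROOF. Let $L=\lceil\epsilon^{-2}\rceil$, $w=\lfloor\sqrt{n/(L\tau)}\rfloor$, $x=\min\{\lfloor d\rfloor,w\}$, and $D=L\tau x$. Then $x\ge10$, and $D$ is of the order of the claimed bound.

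Take a set $Z$ of $w$ nodes containing the seed, and attach $D$ *pipes* to it. A pipe has $k$ layers of $w$ nodes. Its first layer is completely joined to $Z$, and consecutive layers are completely joined to each other. In a *live* pipe, each node of the last layer also has $\tau w$ pendant leaves. A query in $Z$ reveals the status of no pipe. Any other query reveals the status of its own pipe only.

*Relaxation time.* From each $v\notin Z$, take a path down to $Z$ through a uniform node of each lower layer, ending at a uniform node of $Z$. (A leaf first moves to its neighbor.) From $v\in Z$, go to a uniform neighbor and then to a uniform node of $Z$. All paths have length at most $k+1$.

Give the path from $v$ weight $\deg(v)$. The degrees in a pipe sum to at most $2(k+\tau)w^2$. By symmetry, every edge carries expected weight at most $2(k+\tau)+2$. The Cauchy–Schwarz inequality gives
$$\sum_v\deg(v)(f(v)-f_Z)^2\le(k+1)(2k+2\tau+2)\sum_{uv\in E}(f(u)-f(v))^2,$$
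so the relaxation time is $O(\tau)$.

*Average degree.* Suppose $yL$ pipes are live. Then there are $L\tau w^2(kx+y)$ edges and $L\tau w^2(z+y)$ nodes, where $z=kx/w+1/(L\tau w)\le k+1$. For $1/2\le y\le3$, the size and average degree are as stated, and
$$-\frac{\partial\ln d_{\rm avg}}{\partial y}=\frac1{z+y}-\frac1{kx+y}\ge\frac1{5k}-\frac1{10k}=\frac1{10k}.$$

*Indistinguishability.* Let $\rho=L/D\le1/10$ and $\gamma=60k\epsilon\le1$. Make the pipes live independently, with probability $\rho$ in one case and $(1+\gamma)\rho$ in the other. By Chebyshev's inequality, $y$ is within $\gamma/4$ of its mean except with probability at most $32/(L\gamma^2)<0.01$. The values of $\ln d_{\rm avg}$ in the two cases then differ by at least $3\epsilon$, so a $(1\pm\epsilon)$-approximation distinguishes them.

Each query reveals at most one new status. This contributes at most $\gamma^2\rho/(1-\rho)=O(k^2/D)$ to the Kullback–Leibler divergence between the two views. By Pinsker's inequality, $\Omega(D/k^2)$ queries are needed. □

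Up to logarithmic factors, then, neighbors of neighbors improve on the random walk's worst-case bound $d\tau/\epsilon^2$ exactly when $d$ exceeds $\epsilon\sqrt{n/\tau}$.

### 6.3 Larger radii on vertex expanders

The pipes pass many edges through few nodes. Vertex expansion rules this out, and larger radii then continue to reduce the cost.

THEOREM 16. *Fix $k\ge2$ and let $0<\eta,\epsilon\le1/2$.*

*(a) Given $n$ and $T$, a crawler can output every node with probability $(1\pm\eta)/n$ using $O(n^{2/k}T\log n\log(n/\eta))$ expected queries of radius $k$. It can compute a $(1\pm\epsilon)$-approximation of $d_{\rm avg}$ using $O(n^{1/2+2/k}T\epsilon^{-2}\log n)$ such queries.*

*(b) On graphs with $T(G)=O(1)$, sampling within total variation distance $1/4$ of uniform requires $\Omega(n^{1/(2k+2)})$ queries of radius $k$.*

PROOF. (a) We run Jump with blocks built from the exponential shifts of [11, 21]. Let $\ell=\lceil k/2\rceil$ and $\lambda=\ln(2n)/\ell$. Each node $c$ independently draws an exponential variable $\delta_c$ of rate $\lambda$, conditioned on $\delta_c<\ell$. Jointly, this conditions on an event of probability at least $1/2$. Define
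$$\sigma(v)=\max_c\big(\delta_c-\mathrm{dist}(c,v)\big),\qquad B_c=\{v:\delta_c-\mathrm{dist}(c,v)\ge\sigma(v)-1\}.$$
There are no loose edges: if $uv\in E$, $\sigma(u)\ge\sigma(v)$, and $c$ attains $\sigma(u)$, then $u,v\in B_c$.

Since $\sigma(v)\ge0$, the maximum is attained within distance $\ell-1$ of $v$, and all members of $B_c$ are within distance $\ell$ of $c$. So a query at $v$ identifies every $c$ with $v\in B_c$. A query of radius $2\ell-1\le k$ at $c$ determines $\sigma$ on all nodes within distance $\ell$ of $c$, and hence determines $B_c$. Each firing therefore costs at most two queries.

To bound the firing rate, fix $v$ and drop the conditioning for the moment. Condition instead on the $j$-th largest value $\xi$ of $\delta_c-\mathrm{dist}(c,v)$, and on which $j-1$ nodes exceed it. By memorylessness, each of these independently exceeds $\xi+1$ with probability at least $e^{-\lambda}$. If one does, $v$ lies in fewer than $j$ blocks. Restoring the original conditioning, $v$ lies in at least $j$ blocks with probability at most $2(1-e^{-\lambda})^{j-1}$.

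Hence, except with probability $O(1/n)$, every node fires at rate $O(e^\lambda\log n)=O(n^{2/k}\log n)$. The sampling bound now follows from Lemma 4. The accuracy analysis of Theorem 9 holds for any family of blocks, and that algorithm runs for time $O(T\sqrt n/\epsilon^2)$. This gives the second bound.

(b) Let $4$ divide $n$, and let $D=\lfloor n^{1/(2k+2)}\rfloor$. Split the nodes into two equal sides. Put $D-1$ independent random perfect matchings within each side, colored $1,\dots,D-1$, and a random perfect matching of color $D$ between the sides. Merge parallel edges and name the nodes at random. Three random perfect matchings form a spectral expander with probability $1-o(1)$ [14], so $T(G)=O(1)$ by Lemma 10.

Let $q=\lfloor D/(20k)\rfloor$, and expose matching edges as the crawler meets them. Its first $q$ queries expose at most $2qD^k\le\sqrt n/10$ edges. The probability that a newly exposed edge ever leads to a node already seen is at most $0.02+o(1)$.

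Outside this event, the crawl can be coupled with a crawl of the infinite $D$-regular tree, properly edge-colored and with random distinct names. In the tree the view is independent of the colors, so each edge has color $D$ with probability $1/D$ given the view. The output is at depth at most $qk\le D/20$. It therefore lies on the far side with probability at most $0.07+o(1)$. A valid sampler of expected cost at most $q/10$ would output such a node within $q$ queries with probability at least $1/2-1/4-1/10-o(1)$, a contradiction. □

## 7. CONCLUSIONS

We studied how much a crawler can gain over a random walk by making full use of the neighborhoods it downloads. In the standard model, every vertex expander can be sampled with $\tilde O(\sqrt n)$ queries, and its average degree estimated to constant accuracy with $\tilde O(n^{2/3})$. Both exponents are optimal. When the ordinary walk mixes quickly, neighbors of neighbors help in the worst case above an explicit degree threshold, and larger fixed radii add nothing beyond logarithmic factors.

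These are worst-case query bounds, and we have not tested the algorithms empirically. The gains concern graphs with large degrees, since with bounded degrees the lazy walk already has relaxation time $O(T)$.

Three questions remain. The first is the exact exponent in Theorem 16, already for $k=2$. The second is the right dependence on $\epsilon$ in Theorem 9. The third concerns weak expansion: Theorems 1 and 8 give a sampler with $\tilde O(\sqrt n/\psi)$ queries, and we do not know whether $\tilde O(\sqrt{n/\psi})$ suffice.
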